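# A Short Proof of the Dynamic Regret Bound for Handling New Class in Online Label Shift

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier deployed on an unlabeled stream may face both drifting class proportions and classes absent from its training data. For this setting, Qian et al. proposed the online ensemble algorithm HANOL and stated an $\mathcal O(\max\{V_T^{1/3}T^{2/3},\sqrt T\})$ bound on its dynamic regret, where $V_T$ is the variation of the label distribution. We give a short, self-contained proof. It compares a base learner with its own proximal point under the current excess risk, and then sums two one-round inequalities. It needs no partition of time, no piecewise constant comparator, and no path-length bound. We also account for an additive $\sqrt{T\log\log T}$ term that appears in the original proof but not in its statement. This term is unavoidable with the published settings, and it disappears when the initial weights and learning rate of the meta learner are adjusted.**

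***Index Terms*—Dynamic regret, Moreau envelope, new class, online ensemble, online label shift.**

## I. Introduction

Deployed models rarely keep seeing the distribution on which they were trained. A wildlife monitor, for example, records different mixtures of species as the year passes, and sometimes a species it has never seen. Such recordings come without labels, so the model has to adapt from the features alone.

Qian et al. [1] formalized this task as *new class in online label shift* (N-OLS). Their algorithm, HANOL, estimates the current risk from unlabeled data, runs online gradient descent (OGD) with several step sizes, and averages the resulting models with exponential weights. Their main theorem bounds its regret against the best model of every round.

The existing analysis, which follows Bai et al. [2], reaches those models indirectly. It cuts time into intervals and freezes a comparator on each. It then bounds the regret of OGD in terms of the path length of this sequence, bounds the cost of freezing, and tunes the interval length.

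In this paper, we replace these steps by one potential. For an iterate $\mathbf w$, the current excess risk $r_t$, the domain diameter $\Gamma$, and a tolerance $\delta$, it is

$$\min_{\mathbf u}\left\{\frac{\|\mathbf w-\mathbf u\|^2}{\Gamma^2}+\frac{r_t(\mathbf u)}{\delta}\right\}.$$

This number lies in $[0,1]$, so its minimizer is $\delta$-optimal and can serve as the comparator. Trying the same minimizer in the next round shows that the environment can raise the potential only by the change in excess risk divided by $\delta$. How far the comparator moves never has to be estimated.

*Organization:* Earlier work is reviewed in Section II. Sections III and IV describe the problem and the algorithm. Section V contains the results and all proofs, and Section VI concludes.

## II. Related Work

### A. Learning Under Changing Distributions

*Online Label Shift:* Wu et al. [3] studied static regret with a fixed set of classes. Bai et al. [2] obtained the dynamic rate $V_T^{1/3}T^{2/3}$ with an online ensemble, and Baby et al. [4] approached the problem through online regression. HANOL [1] extends the method of [2] to new classes.

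*Regret Under Function Variation:* This rate goes back to Besbes et al. [5], who restart OGD on consecutive batches. Zhang et al. [6] derive it, up to logarithms, from regret bounds on intervals. The analyses in [2], [7], [8] apply path-length bounds, in the tradition of Zinkevich [9], to a piecewise constant comparator. All of these arguments partition the horizon. For smooth losses with exact gradients, Kamijima et al. [10] use a potential with a fixed comparator over a look-back window of tuned length.

### B. Moreau Envelopes as Potentials

Davis and Drusvyatskiy [11] introduced the Moreau envelope as a potential for stochastic subgradient methods. Condat and Richtárik [12] use it for last-iterate bounds. Both works optimize a fixed objective.

The technique closest to ours is that of Cai et al. [13]. They show that OGD competes with the proximal points of its own iterates under any fixed function. They reuse the previous proximal point in the next envelope, and they bound the range of the envelope through the diameter. We borrow both steps and reprove them below.

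### C. Discussion With Previous Works

Our contribution is to take the envelope of the *changing, rescaled excess risk*. The range bound then also certifies that the comparator is nearly optimal, and the drift is paid for in the round where it occurs. We have not found this derivation of the function-variation bound in earlier work.

Compared with [1], [2], this removes the reference sequence, the path-length lemma (Lemma 2 of [1]), and the comparison between interval optima and round optima (term (b) of [1]). The arguments of [5], [6] avoid path length, but still need the partition and that comparison.

The other ingredients are known. The risk rewriting is that of [1], the treatment of exponential weights is textbook material [14], and nonuniform initial weights over step sizes were used by Zhang et al. [15].

## III. Problem Formulation

There are $M=K+\mathsf{nc}$ classes, and class $j$ has a fixed feature distribution $\mathcal D^j$. Learning has two stages.

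- *Offline Supervised Initialization:* Labeled data from the first $K$ classes provide an initial model and a black-box classifier with confusion matrix $C_0$. We condition on these data throughout.
- *Online Unsupervised Adaptation:* The label distributions $\pi_1,\dots,\pi_T$ on $[M]$ form an arbitrary fixed sequence. In round $t$, the learner chooses $\mathbf w_t\in\mathcal W$. It then receives a set $S_t$ of $n_t\ge1$ unlabeled points, drawn from $\sum_j\pi_{t,j}\mathcal D^j$ independently of the past.

We write $\mathbb E_t$ for expectation given everything before $S_t$, and $\|\cdot\|$ for the Euclidean norm. The domain $\mathcal W$ is compact and convex, with diameter $\Gamma$. The loss $\ell_k(\mathbf w,\mathbf x)=\ell(f(\mathbf w,\mathbf x),k)$ is convex and differentiable in $\mathbf w$, with $|\ell_k|\le B$ and $\|\nabla\ell_k\|\le G$. Define

$$L_{jk}(\mathbf w)=\mathbb E_{\mathbf x\sim\mathcal D^j}[\ell_k(\mathbf w,\mathbf x)],\qquad R_t=\sum_{j=1}^M\pi_{t,j}L_{jj},\qquad r_t=R_t-\min_{\mathcal W}R_t .$$

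Thus $R_t$ is the risk and $r_t\ge0$ is the excess risk. With the convention $\pi_{T+1}=\pi_T$, the dynamic regret and the label variation are

$$\mathrm{Reg}_T^{\mathbf d}=\sum_{t=1}^T r_t(\mathbf w_t),\qquad V_T=\sum_{t=1}^T v_t,\quad\text{where } v_t=\|\pi_{t+1}-\pi_t\|_1 .$$

## IV. The HANOL Approach

We recall the algorithm covered by Theorem 1 of [1], which does not use the optional sketching and pruning.

### A. Risk Estimator

At the start of round $t$, the learner holds a pool $\mathcal K_t$ of known classes, initially $[K]$, and a label $k_t$ for the current new class. Let $C_t$ be the confusion matrix on this pool. Its $j$th column is the law of the black-box prediction on class $j$, and it equals $C_0$ until the pool grows.

Let $\widehat{\mathbf q}_t$ be the normalized histogram of the black-box predictions on $S_t$. Let $\widehat\theta_t\in[0,1]$ be the estimate of the known-class mass $\theta_t=\sum_{j\in\mathcal K_t}\pi_{t,j}$. The estimator in Eq. (3) of [1], with its sample sums read as averages, is

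$$\widehat R_t(\mathbf w)=\frac1{n_t}\sum_{\mathbf x\in S_t}\ell_{k_t}(\mathbf w,\mathbf x)+\sum_{j\in\mathcal K_t}\widehat a_{t,j}\big(L_{jj}(\mathbf w)-L_{jk_t}(\mathbf w)\big),\qquad \widehat{\mathbf a}_t=\widehat\theta_tC_t^{-1}\widehat{\mathbf q}_t. \tag{1}$$

This function need not be convex.

### B. Conditions on Label Distribution Estimation

The analysis in [1] idealizes the estimation step. We work under the same conditions and indicate where each is used there.

- **(A1)** The offline quantities $L_{jk}$ and $C_t$ in (1) are exact, and the least singular value of $C_t$ is at least $\sigma>0$. See Lemma 1 and Eq. (9) of [1].
- **(A2)** Every class present in round $t$ belongs to $\mathcal K_t\cup\{k_t\}$. See Eq. (2) of [1].
- **(A3)** The proportion estimate is exact, $\widehat\theta_t=\theta_t$. Also, the new class does not distort the histogram: $\mathbb E_t[\widehat{\mathbf q}_t]$ is the law of the black-box prediction on the known-class part of the current distribution. See Section IV-B and the proof of Lemma 1 in [1].

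Some condition of this kind is necessary, since unlabeled data cannot distinguish a new class from a known class with the same feature distribution. Remark 2 gives the bound without (A3).

### C. Adaptation via Online Ensemble

There are $N=1+\lceil\frac12\log_2(1+2T)\rceil$ base learners, with step sizes

$$\eta_i=c\rho_i,\qquad \rho_i=\frac{2^{i-1}}{\sqrt T},\qquad c=\frac{\sigma\Gamma}{2G\sqrt{K+1}}.$$

Starting from points $\mathbf w_1^i\in\mathcal W$ and a probability vector $(p_1^i)_{i\in[N]}$, the algorithm outputs $\mathbf w_t=\sum_ip_t^i\mathbf w_t^i$ and updates

$$\mathbf w_{t+1}^i=\Pi_{\mathcal W}\big[\mathbf w_t^i-\eta_i\nabla\widehat R_t(\mathbf w_t^i)\big],\qquad p_{t+1}^i\propto p_t^i\,e^{-\varepsilon\widehat R_t(\mathbf w_t^i)}. \tag{2}$$

The published settings, from Algorithm 1 and Lemma 3 of [1], are

$$p_1^i=\frac1N,\qquad \varepsilon=\frac\sigma B\sqrt{\frac{\ln N+2}{MT}}. \tag{3}$$

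## V. Theoretical Results

### A. Theoretical Analysis

Write $U_T=\max\{V_T^{1/3}T^{2/3},\sqrt T\}$. Constants in $\mathcal O(\cdot)$ depend only on $B,G,\Gamma,\sigma,K$, and $M$.

**Theorem 1 (Dynamic Regret).** *Assume (A1)–(A3).*

*(a) With the published settings (3), HANOL satisfies*

$$\mathbb E\big[\mathrm{Reg}_T^{\mathbf d}\big]=\mathcal O\big(U_T+\sqrt{T\ln N}\big).$$

*(b) With $p_1^i\propto2^{-i}$ and $\varepsilon=\sigma/(B\sqrt{MT})$, it satisfies*

$$\mathbb E\big[\mathrm{Reg}_T^{\mathbf d}\big]=\mathcal O(U_T).$$

*Proof Sketch:* In each round, the excess risk of a base learner is charged to the decrease of its envelope. The additional risk of the ensemble is charged to the increase of that learner's log-weight. Both charges telescope.

*Remark 1:* Part (a) is Theorem 1 of [1] with its doubly logarithmic factor displayed. The term $\sqrt{T\ln N}$, of order $\sqrt{T\log\log T}$, occurs in Lemma 3 of [1] and is dropped from the final statement. It is dominated by $V_T^{1/3}T^{2/3}$ once $V_T\ge(\ln N)^{3/2}T^{-1/2}$. Part (b) gives the printed rate for every $V_T$ with nothing suppressed, and hence $\mathcal O(V_T^{1/3}T^{2/3})$ for $V_T\ge T^{-1/2}$. Neither setting requires knowledge of $V_T$.

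The next result is not needed for Theorem 1. It shows that no proof can remove the extra term from part (a).

**Theorem 2 (Necessity of the Extra Term).** *For every even $T$, there is an instance satisfying (A1)–(A3), with $K=2$, $M=3$, $B=G=\Gamma=\sigma=1$, and $V_T=0$, on which the settings (3) give*

$$\mathrm{Reg}_T^{\mathbf d}\ge\frac{\ln(N/24)}{\varepsilon}.$$

*The right side is $\Omega(\sqrt{T\ln N})$ as $T\to\infty$.*

### B. Proof of Theorem 1

Apart from elementary convexity, we use only Hoeffding's lemma [14, Lemma A.1]: if $|Z|\le b$, then $\ln\mathbb E[e^{sZ}]\le s\,\mathbb E[Z]+s^2b^2/2$ for all real $s$.

*Unbiasedness:* By (A3) and the law of total probability, $\theta_t\mathbb E_t[\widehat{\mathbf q}_t]=C_t(\pi_{t,j})_{j\in\mathcal K_t}$, so $\mathbb E_t[\widehat a_{t,j}]=\pi_{t,j}$. By (1) and (A2),

$$\mathbb E_t[\widehat R_t]=\sum_{j=1}^M\pi_{t,j}L_{jk_t}+\sum_{j\in\mathcal K_t}\pi_{t,j}(L_{jj}-L_{jk_t})=R_t .$$

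Since $\|\widehat{\mathbf a}_t\|_1\le\sqrt M\|C_t^{-1}\widehat{\mathbf q}_t\|\le\sqrt M/\sigma$, we have $|\widehat R_t|\le\kappa B$ and $\|\nabla\widehat R_t\|\le\kappa G$ with $\kappa=1+2\sqrt M/\sigma$. Differentiating under the expectation gives $\mathbb E_t[\nabla\widehat R_t]=\nabla R_t$.

*Base Regret:* Fix $i\in[N]$ and $\delta>0$, and put $\mathbf g_t=\nabla\widehat R_t(\mathbf w_t^i)$. Define

$$\Phi_t=\min_{\mathbf u\in\mathcal W}\left\{\frac{\|\mathbf w_t^i-\mathbf u\|^2}{\Gamma^2}+\frac{r_t(\mathbf u)}{\delta}\right\},$$

and let $\mathbf u_t$ be the unique minimizer. Trying a minimizer of $R_t$ shows that $0\le\Phi_t\le1$. In particular, $r_t(\mathbf u_t)\le\delta$.

Since $|R_{t+1}-R_t|\le Bv_t$ on $\mathcal W$, we have $r_{t+1}\le r_t+2Bv_t$. Now try $\mathbf u_t$ in the definition of $\Phi_{t+1}$. Projection does not increase the distance to $\mathbf u_t$, so

$$\begin{aligned}\Phi_{t+1}&\le\frac{\|\mathbf w_t^i-\eta_i\mathbf g_t-\mathbf u_t\|^2}{\Gamma^2}+\frac{r_t(\mathbf u_t)+2Bv_t}{\delta}\\&\le\Phi_t-\frac{2\eta_i}{\Gamma^2}\langle\mathbf g_t,\mathbf w_t^i-\mathbf u_t\rangle+\frac{\eta_i^2\kappa^2G^2}{\Gamma^2}+\frac{2Bv_t}{\delta}.\end{aligned}$$

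Both $\mathbf w_t^i$ and $\mathbf u_t$ are determined before $S_t$ is drawn. Unbiasedness and the convexity of $R_t$ therefore give $\mathbb E_t\langle\mathbf g_t,\mathbf w_t^i-\mathbf u_t\rangle\ge r_t(\mathbf w_t^i)-r_t(\mathbf u_t)\ge r_t(\mathbf w_t^i)-\delta$. Rearranging,

$$r_t(\mathbf w_t^i)\le\frac{\Gamma^2}{2\eta_i}\mathbb E_t[\Phi_t-\Phi_{t+1}]+\delta+\frac{B\Gamma^2v_t}{\eta_i\delta}+\frac{\eta_i\kappa^2G^2}{2}. \tag{4}$$

*Meta Regret:* Put $z_j=\widehat R_t(\mathbf w_t^j)$. By (2) and Hoeffding's lemma,

$$\frac1\varepsilon\ln\frac{p_{t+1}^i}{p_t^i}=-z_i-\frac1\varepsilon\ln\sum_jp_t^je^{-\varepsilon z_j}\ge\sum_jp_t^jz_j-z_i-\frac{\varepsilon\kappa^2B^2}{2}.$$

Apply $\mathbb E_t$ and use $\sum_jp_t^jR_t(\mathbf w_t^j)\ge R_t(\mathbf w_t)$ to obtain

$$r_t(\mathbf w_t)-r_t(\mathbf w_t^i)\le\frac1\varepsilon\mathbb E_t\left[\ln\frac{p_{t+1}^i}{p_t^i}\right]+\frac{\varepsilon\kappa^2B^2}{2}. \tag{5}$$

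*Overall Regret:* Add (4) and (5), take expectations, and sum over $t$. Since $\Phi_1-\Phi_{T+1}\le1$ and $p_{T+1}^i\le1$, the choice $\delta=B\rho_i$ gives

$$\mathbb E\big[\mathrm{Reg}_T^{\mathbf d}\big]\le\frac{\Gamma^2}{c}\left(\frac1{2\rho_i}+\frac{V_T}{\rho_i^2}\right)+\left(B+\frac{c\kappa^2G^2}{2}\right)\rho_iT+\frac{\ln(1/p_1^i)}{\varepsilon}+\frac{\varepsilon\kappa^2B^2T}{2}.$$

The numbers $\rho_iT$ double at each step. They start at $\sqrt T\le U_T$ and end above $\sqrt2\,T$, which exceeds $U_T$ because $V_T\le2T$. Hence some $i$ satisfies $U_T\le\rho_iT\le2U_T$. The left inequality says exactly that $1/\rho_i\le\rho_iT$ and $V_T/\rho_i^2\le\rho_iT$. For this $i$,

$$\mathbb E\big[\mathrm{Reg}_T^{\mathbf d}\big]\le\left(\frac{3\Gamma^2}{c}+2B+c\kappa^2G^2\right)U_T+\frac{\ln(1/p_1^i)}{\varepsilon}+\frac{\varepsilon\kappa^2B^2T}{2}. \tag{6}$$

In case (a), the last two terms are $\mathcal O(\sqrt{T\ln N})$. In case (b), $\ln(1/p_1^i)\le i\le2^{i-1}\le2U_T/\sqrt T$, so they are $\mathcal O(U_T)$. □

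*Remark 2:* Suppose (A3) is dropped, and put $b_t=\sum_{j\in\mathcal K_t}|\mathbb E_t[\widehat a_{t,j}]-\pi_{t,j}|$. By (1), the conditional biases of $\widehat R_t$ and $\nabla\widehat R_t$ are at most $2Bb_t$ and $2Gb_t$. The right sides of (4) and (5) then increase by $2G\Gamma b_t$ and $4Bb_t$, respectively. So (6) holds with the additional term $(2G\Gamma+4B)\sum_t\mathbb E[b_t]$.

### C. Proof of Theorem 2

*Instance:* Let $\mathcal W=[0,1]$, and let class $j\in\{1,2,3\}$ be concentrated at $x=j$. Take $f(w,x)=(2\cdot\mathbb 1[x=1],\,2\cdot\mathbb 1[x=2],\,w)$. Its largest coordinate identifies both known classes, so $C_0=I$. With the stated constants, $\eta_i=2^{i-1}/(2\sqrt{3T})<1$ for all $i\in[N]$.

Let $h$ be the convex function with minimum value $0$ and derivative $h'(w)=\min\{2w/\eta_1-1,\,1\}$. Then $h(0)=\eta_1/4$, and $h(w)=w-3\eta_1/4$ on $[\eta_1,1]$. Set $\ell_1=\ell_3=h(w)$ and $\ell_2=w$, so that $B=G=1$.

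Start every base learner at $0$, which minimizes the balanced offline risk $(h(w)+w)/2$. Let the stream contain only class $1$, with $\mathcal K_t=\{1,2\}$, $k_t=3$, and $\widehat\theta_t=1$. Then (A1)–(A3) hold, $V_T=0$, and $\widehat R_t=R_t=r_t=h$.

*Regret:* Since $h'(0)=-1$ and $h'(\eta_i)=1$, learner $i$ alternates between $0$ and $\eta_i$. Its total loss is $H_i=\frac T2(\eta_i-\eta_1/2)\ge T\eta_i/4$. By (3), $\varepsilon H_i\ge2^{i-1}/24\ge i/24$, and so $\sum_ie^{-\varepsilon H_i}\le24$.

In each round, the learners are either all at $0$ or all in $[\eta_1,1]$, where $h$ is affine. Therefore $h(w_t)=\sum_ip_t^ih(w_t^i)$. Jensen's inequality and the weight update give

$$\mathrm{Reg}_T^{\mathbf d}\ge-\frac1\varepsilon\sum_{t=1}^T\ln\sum_ip_t^ie^{-\varepsilon h(w_t^i)}=-\frac1\varepsilon\ln\left(\frac1N\sum_ie^{-\varepsilon H_i}\right)\ge\frac{\ln(N/24)}{\varepsilon}.\qquad\square$$

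## VI. Conclusion

The dynamic regret bound of HANOL follows by summing the one-round inequalities (4) and (5). The Moreau envelope of the current excess risk supplies a nearly optimal comparator and absorbs the drift, so the horizon need not be divided. The same computation shows how to remove the doubly logarithmic term that the published settings incur. It also gives the cost of biased proportion estimates. Bounding that bias for the sliding-window estimator of [1] is a separate statistical question, which we have not addressed.

## References

[1] Y.-Y. Qian, Y. Bai, Z.-Y. Zhang, P. Zhao, and Z.-H. Zhou, "Handling new class in online label shift," *IEEE Trans. Knowl. Data Eng.*, 2025, doi: 10.1109/TKDE.2025.3583138.

[2] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou, "Adapting to online label shift with provable guarantees," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022, pp. 29960–29974.

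[3] R. Wu, C. Guo, Y. Su, and K. Q. Weinberger, "Online adaptation to label distribution shift," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021, pp. 11340–11351.

[4] D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. C. Lipton, and Y.-X. Wang, "Online label shift: Optimal dynamic regret meets practical algorithms," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023, pp. 65703–65742.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, no. 5, pp. 1227–1244, 2015.

[6] L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou, "Dynamic regret of strongly adaptive methods," in *Proc. 35th Int. Conf. Mach. Learn.*, 2018.

[7] Y.-J. Zhang, P. Zhao, and Z.-H. Zhou, "A simple online algorithm for competing with dynamic comparators," in *Proc. 36th Conf. Uncertainty Artif. Intell.*, 2020, pp. 390–399.

[8] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou, "Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization," *J. Mach. Learn. Res.*, vol. 25, no. 98, pp. 1–52, 2024.

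[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. 20th Int. Conf. Mach. Learn.*, 2003, pp. 928–936.

[10] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," 2026, arXiv:2610.11425.

[11] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, pp. 207–239, 2019.

[12] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," 2026, arXiv:2611.32428.

[13] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng, "Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games," 2025, arXiv:2511.01852.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

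[15] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018, pp. 1323–1333.
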